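# The effective depth of wide random neural networks, computed exactly from their C maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Kernel Shaping (DKS) makes very deep networks trainable by bounding the slope $\zeta$ of their C maps. We determine how much of their depth survives this constraint. Our setting is a randomly initialized fully-connected network with Gaussian inputs, whose architecture is fixed while its input dimension, width and output dimension all equal $n\to\infty$. We compare it with every network that has $K$ nonlinear layers, arbitrary widths, arbitrary 1-Lipschitz activation functions, and spectral norms bounded by a sufficiently large constant. We prove that the smallest normalized mean squared error converges, and that its limit is given by a scalar recursion in the local C maps.

For these norm-bounded approximators, this separates every depth from the next. It also shows that the slope limits the effective depth. With centered activations, any architecture of slope $\zeta$ is within error $(\zeta-1)/(K+1)$ of a depth-$K$ network. Without skip connections, about $4.311\log\zeta$ layers suffice when $\zeta$ is large. Smooth DKS networks attain this constant in the limit of large depth, under a mild condition on their activation functions.

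## 1 Introduction

Skip connections make deep networks easy to train, but possibly only by making them act like collections of shallow ones (Veit et al., 2016). This worry was one of the motivations that Martens et al. (2021) gave for DKS. Their method dispenses with skip connections. It transforms the activation functions so that the network's C map, which sends the cosine similarity of two inputs to that of their outputs, has a moderate slope $\zeta$ at 1.

It is natural to ask whether the resulting networks are any deeper in a functional sense. More generally, can a network have a well-behaved kernel and still compute something that requires many layers? Answering this takes a lower bound on depth that applies to typical networks, and to approximators whose weights may depend on the target in any way. The classical depth separations concern specially constructed functions.

In this work we give an exact answer for wide networks at initialization. We attach to each architecture a sequence $e_0\ge e_1\ge\cdots$, computed from its local C maps. We prove that $e_K$ is the limiting error, on Gaussian inputs, of the best approximation by a network with $K$ nonlinear layers and bounded spectral norms. An explicit network attains this error, and no increase in width or change of activation function improves on it.

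The formula has two consequences. First, a random network with $L$ nonlinear layers in sequence cannot be reproduced by a norm-bounded network with $L-1$. For smooth approximators this remains true with a single output, and with norms as large as a small power of $n$.

Second, the part of the function that needs many layers is small unless the slope is large. At the value $\zeta=1.5$ used by Martens et al., a smooth DKS network without skip connections has, in the limit of large depth, less than 0.6% of its variance beyond the reach of three layers. For large $\zeta$, no other choice of activation functions obtains more depth from the same slope to leading order.

## 2 Outline

Part I gives our assumptions (Section 3) and defines the recursion for $e_K$ (Section 4). Part II states the approximation theorems (Section 5) and relates depth to slope (Section 6). Part III discusses earlier work and limitations. Proofs are in the appendices.

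# Part I. Theoretical preliminaries

## 3 Networks and assumptions

### 3.1 The random network

The network $f:\mathbb R^n\to\mathbb R^n$ has nodes $0,\dots,L$ and computes

$$h_0=x,\qquad u_l=\sum_{j<l}w_{lj}W_{lj}h_j,\qquad h_l=\phi_l(u_l),\qquad f=h_L .$$

We assume the following, writing $\xi$ for a standard normal scalar.

1. The $n\times n$ matrices $W_{lj}$ are independent. Each is Haar orthogonal or has iid $\mathcal N(0,1/n)$ entries.
2. The sums are normalized: $\sum_jw_{lj}^2=1$.
3. Each $\phi_l$ is Lipschitz and nonconstant, acts element-wise, and satisfies $\mathbb E\,\phi_l(\xi)^2=1$.

The ***architecture*** consists of $L$, the $w_{lj}$ and the $\phi_l$, and is fixed as $n\to\infty$. It is ***plain*** if $w_{l,l-1}=1$ for all $l$. Since $\phi_l$ may be the identity, residual networks with orthogonal shortcuts are included.

The input is always $x\sim\mathcal N(0,I_n)$. For functions of $x$ we write $\langle F,G\rangle=\mathbb E_x[F(x)^\top G(x)]$ and $\|F\|^2=\langle F,F\rangle$. The Euclidean norm is $|\cdot|$.

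### 3.2 C maps

The ***local C map*** of node $l$ is $C_l(c)=\mathbb E[\phi_l(\xi)\phi_l(\xi')]$, where $\xi,\xi'$ are standard normal with correlation $c$. It has an expansion

$$C_l(c)=\sum_{k\ge0}p_{l,k}c^k,\qquad p_{l,k}\ge0,\qquad\sum_kp_{l,k}=1 .$$

Moreover, $C_l^{(m)}(c)=\mathbb E[\phi_l^{(m)}(\xi)\phi_l^{(m)}(\xi')]$ whenever $\phi_l^{(m-1)}$ is Lipschitz (Daniely et al., 2016; Poole et al., 2016).

For any quantity $q_j$ attached to the nodes, put $\bar q_l=\sum_{j<l}w_{lj}^2q_j$. The ***extended C map*** $C_f$ sends $c_0$ to $c_L$ under the recursion $c_l=C_l(\bar c_l)$. From now on $c_l$ denotes the values obtained from $c_0=0$. These lie in $[0,1)$, because the activation functions are nonconstant.

### 3.3 The approximating networks

Let $\mathcal G(K,M)$ be the set of functions

$$g(x)=A_{K+1}\,\sigma_K(A_K\cdots\sigma_1(A_1x))+b,\qquad \|A_l\|_{\rm op}\le M .$$

The hidden widths are arbitrary. Each $\sigma_l$ applies a separately chosen 1-Lipschitz function to each coordinate. This accommodates biases, and skip connections can be carried by identity units. We call $K$ the ***depth*** of $g$.

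Some restriction like the one on norms is necessary, since one unrestricted hidden layer is already a universal approximator. Ours asks that the layers amplify perturbations by a bounded factor, as those of $f$ do.

## 4 Depth maps

### 4.1 Definition

Set $r_l^{-1}=c_l$, where the superscript is an index. For $K\ge0$, set $r_0^K=1$ and

$$r_l^K=C_l(\bar r_l^{K-1})+C_l'(\bar c_l)\,\big(\bar r_l^K-\bar r_l^{K-1}\big).\tag{1}$$

We call (1) the ***depth map*** of node $l$, and define $e_K=1-r_L^K$.

### 4.2 An interpretation in terms of random trees

Compositions of C maps are generating functions of branching processes (Liang and Tran-Bach, 2022). For our architectures the process starts with one particle at node $L$. A particle at node $l\ge1$ has $k$ children with probability $p_{l,k}$. Each child independently moves to node $j$ with probability $w_{lj}^2$. Particles at node 0 are ***leaves***, and their number $N$ has generating function $C_f$.

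A particle ***survives*** if it is a leaf or has a leaf among its descendants. It is a ***branch point*** if at least two of its children survive. The ***reduced tree*** consists of the branch points and leaves, each joined to its nearest ancestral branch point. Its ***height*** $H$ is the largest number of branch points above a leaf, with $H=-1$ if $N=0$.

For $K\ge0$, a particle has height at most $K$ in two disjoint cases. Either all its children have height at most $K-1$, or exactly one child survives and that child has height $K$. The probabilities of these cases are the two terms of (1). Hence

$$e_K=\mathbb P(H>K).\tag{2}$$

The same argument shows that $c_l\le r_l^0\le r_l^1\le\dots\le1$.

# Part II. The effective depth of a random network

## 5 The best approximation of a given depth

### 5.1 The main result

**Theorem 1.** *Under the assumptions of Section 3.1 there is an $M_0$, depending only on the architecture, such that for every fixed $K\ge0$ and $M\ge M_0$,*

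$$\inf_{g\in\mathcal G(K,M)}\frac1n\|f-g\|^2\;\longrightarrow\;e_K\qquad\text{in probability as }n\to\infty .$$

*The limit is attained by networks with $(L+1)n$ units per hidden layer.*

The infimum is taken after the weights of $f$ are drawn. The proof is in Appendices A.1–A.5.

**Remark 2.** Suppose $f$ is plain and no $\phi_l$ is affine. A Lipschitz function that is not affine is not a polynomial, so each node has $p_{l,k}>0$ for some $k\ge3$. With positive probability every non-leaf particle then has at least three children, and so $e_{L-1}>0$. The theorem therefore separates depth $L$ from depth $L-1$, for every $L$.

**Remark 3.** If $C_l(0)=0$ for all $l$, the theorem still holds after arbitrary weight updates with $\|\Delta W\|_{\rm op}=O(1)$ and $\|\Delta W\|_F=o(\sqrt n)$. This includes all updates of bounded rank and norm. Indeed,

$$\|\Delta Wh_j\|^2\le\|\Delta W\|_F^2\,\|\mathrm{Cov}(h_j)\|_{\rm op}+\|\Delta W\|_{\rm op}^2\,|\mathbb E_xh_j|^2=o(n),$$

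since the covariance is bounded by the Gaussian Poincaré inequality and $|\mathbb E_xh_j|^2/n\to c_j=0$. By induction over the nodes, $f$ changes by $o(\sqrt n)$.

### 5.2 The optimal network

Let $\phi_{l,r}(v)=\mathbb E\,\phi_l(v+\sqrt{1-r}\,\xi)$. Put $h_0^{-1}=0$, and $h_0^K=x$ for $K\ge0$. For $l\ge1$, define

$$u_l^K=\sum_{j<l}w_{lj}W_{lj}h_j^K,\qquad h_l^{-1}=\phi_{l,\bar c_l}(u_l^{-1}),\qquad \Lambda_l=\mathrm{diag}\,\phi_{l,\bar c_l}'(u_l^{-1}),$$

$$h_l^K=\phi_{l,\bar r_l^{K-1}}(u_l^{K-1})+\Lambda_l\,(u_l^K-u_l^{K-1})\qquad(K\ge0).\tag{3}$$

The optimal approximation is $h_L^K$. It is a variant of Picard iteration. Each round evaluates all the nonlinearities in parallel at the previous round's estimates, and treats the unresolved part of their inputs as Gaussian noise.

### 5.3 Why can't another network do better?

The chain rule expands the Hermite coefficients of $f$ as sums of tensors indexed by trees. These tensors are asymptotically orthogonal, and their normalized squared norms are the probabilities of Section 4.2. If one of them is flattened into a matrix in a way that is incompatible with its tree, the matrix has vanishing operator norm.

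The derivatives of a depth-$K$ network expand similarly. Given a target tree of height greater than $K$, each term of this expansion has nuclear norm $O(n)$ in some incompatible flattening. Its inner product with the target tensor is thus $o(n)$. The bound does not involve the width.

### 5.4 Growing norms and scalar outputs

Fix numbers $b_2,b_3,\dots$, and let $\mathcal S(K,M)$ consist of the networks in $\mathcal G(K,M)$ whose unit functions are smooth with $|\sigma^{(m)}|\le b_m$ for all $m\ge2$. Tanh and softplus networks are examples. Let $\Delta$ be the largest number of edges in a path of the reduced tree all of whose vertices have degree at least three, or zero if there is no such path.

**Theorem 4.** *Under the assumptions of Section 3.1, for every $K\ge1$ and $\delta>0$ there is a $c>0$ such that the following hold with probability tending to 1.*

*(i) Every $g\in\mathcal S(K,n^c)$ satisfies $\|f-g\|^2/n\ge e_K-\delta$.*

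*(ii) If $a$ is an independent uniform unit vector, every scalar-valued $g\in\mathcal S(K,n^c)$ satisfies*

$$\|a^\top f-g\|^2\ge\mathbb P(\Delta\ge2K-1)-\delta .$$

The proof is in Appendix A.6. Every branch point except the top one has degree at least three, so the probability in (ii) is at least $e_{2K}$. The event in Remark 2 gives $\Delta=2L-2$, so for those networks the probability is positive whenever $K<L$.

## 6 The relationship between slope and depth

### 6.1 General bounds

Define the ***normalized slope*** and the ***relative error*** by

$$\zeta_f=\frac{C_f'(1)}{1-C_f(0)},\qquad \hat e_K=\frac{e_K}{1-C_f(0)} .$$

The denominator is the limiting variance of $f$ per coordinate, so $\hat e_K$ gives no credit for approximating a nearly constant network. Under DKS we have $C_f(0)=0$ and $\zeta_f\le\zeta$.

**Theorem 5.** *For every architecture, $\hat e_K\le(\zeta_f-1)/(K+1)$. For every plain architecture and every integer $K\ge\max(1,2\log\zeta_f)$,*

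$$\hat e_{K-1}\le\frac1{\zeta_f}\left(\frac{2e\log\zeta_f}{K}\right)^K .$$

The proof is in Appendix B.1. Neither bound involves $L$.

Let $t_*=4.311\ldots$ be the solution greater than 2 of $t\log(2e/t)=1$. At $K=\lceil t\log\zeta_f\rceil$ with $t>t_*$, the second bound tends to zero as $\zeta_f\to\infty$. A plain network whose relative error stays bounded away from zero at depth $K$ must therefore have a slope exponential in $K$.

### 6.2 RELU networks

Consider a plain network with $\phi(u)=\sqrt2\max(u,0)$. Its local C map has derivative $1-\arccos(c)/\pi$, so $C_f'(1)=1$.

Put $t_l=1-c_l$. Since $\arccos(1-t)\le\frac\pi2\sqrt t$ on $[0,1]$, we have $t_{l+1}\ge t_l(1-\sqrt{t_l}/2)$. This gives $t_{l+1}^{-1/2}\le t_l^{-1/2}+\frac12$, and hence $\zeta_f\le(1+L/2)^2$. By Theorem 5, depth $\lceil9\log L\rceil$ captures all but a vanishing fraction of the variance as $L\to\infty$.

### 6.3 Networks constructed with DKS

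Define polynomials by $y_0=1$ and $y_K(z)=1+\int_0^zy_{K-1}(s)^2\,ds$.

**Theorem 6.** *Fix $\zeta>1$. For each $L$, take a plain architecture whose nodes share a local C map $\mathcal C$ with $\mathcal C(0)=0$, $\mathcal C'(1)=\zeta^{1/L}$ and $\mathcal C'''(1)=o(1/L)$. Then*

$$\lim_{L\to\infty}e_K=1-\frac{y_K(1-1/\zeta)}{\zeta}.$$

*If $K=\lfloor t\log\zeta\rfloor$ and $\zeta\to\infty$, this limit tends to 1 for $0\le t<t_*$ and to 0 for $t>t_*$.*

The proof is in Appendix B.2. For $\zeta=1.5$ the limiting errors are:

| Depth $K$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Error | $1/3$ | $1/9$ | $7/243$ | $0.0058\ldots$ |

**Remark 7.** DKS enforces the first two conditions on $\mathcal C$ by centering and normalizing $\phi(\alpha u+\beta)$. The third holds if $\phi$ has three bounded continuous derivatives, $\alpha\to0$, and $\beta$ converges to a point where $\phi'\phi''\ne0$. In that case $\mathcal C''(1)\asymp\alpha^2$ and $\mathcal C'''(1)=O(\alpha^4)$. Comparing coefficients gives $\mathcal C''(1)\le2(\mathcal C'(1)-1)+\mathcal C'''(1)$. Thus $\alpha^2=O(1/L)$ and $\mathcal C'''(1)=O(L^{-2})$.

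# Part III. Discussion and conclusions

## 7 Relationship to previous work

### 7.1 Shallow approximations of deep networks

Veit et al. (2016) gave experimental evidence that residual networks rely on short paths. Bietti and Bach (2021) showed that deep and shallow RELU kernels have the same eigenvalue decay. Cui et al. (2023) used the replica method to identify a deep random target with a noisy linear one, when the sample size is proportional to the dimension.

The closest approximation result we know is that of Daniely et al. (2023), who approximate random networks of fixed depth by polynomials of bounded degree. They do not seek approximators with bounded spectral norms, or lower bounds on depth. Differential equations for the C maps of very deep shaped networks appear in Zhang et al. (2022).

### 7.2 Depth separations

Eldan and Shamir (2016) and Daniely (2017) separate one hidden layer from two in terms of size. Parkinson et al. (2024) do so for norm-bounded networks of unlimited width. Telgarsky (2016) separates larger depths using highly oscillatory functions, and Safran (2026) gives an exponential $L^2$ depth hierarchy for RELU networks. Poole et al. (2016) compare the lengths of curves mapped through deep random networks and through shallow ones.

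Our separation is quantitatively weaker than an exponential size bound. However, it holds at every depth and any width, for typical networks with dimension-free Lipschitz constants. To our knowledge, Theorem 1 is the first determination of the optimal error at each depth for such networks.

### 7.3 Techniques

Lower bounds from flattenings and partial derivatives go back to arithmetic circuit complexity (Nisan and Wigderson, 1997), and Cohen et al. (2016) used flattenings for networks with product pooling. We replace ranks by factorization norms, which tolerate averaging and approximation. Tree expansions are standard for iterations with random matrices (Bayati et al., 2015; Jones and Pesenti, 2024).

The constant $t_*$ and the polynomials $y_K$ come from the theory of binary search trees (Devroye, 1986; Drmota, 2001). So does the first-moment argument used for Theorem 5.

## 8 Conclusions

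The extended C map of a wide random network records the number of leaves of a random tree. We showed that the height of the same tree determines how many layers are needed to compute the network with bounded norms. Bounding the slope, as DKS does, bounds the expected number of leaves and hence the height. Removing skip connections in favor of kernel shaping therefore does not remove effective shallowness at initialization.

## 9 Limitations and future directions

- The target is a network at initialization, or a perturbation as in Remark 3. We do not show that training cannot make a shaped network deep.
- The width tends to infinity before the depth, and $M_0$ depends on the architecture. We do not treat convolutions or non-Gaussian inputs.
- For general Lipschitz approximators we require $M$ to be fixed. Polynomial bounds on $M$ are proved only for smooth ones.
- For scalar outputs we prove a lower bound for smooth approximators, but not an exact formula.

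# Appendix

## A Mathematical details for Section 5

### A.1 Conventions and standard facts

The letter $\kappa$ denotes constants independent of $n$ and of the approximating network. With probability tending to 1, all the $W_{lj}$ have norm at most 3, and we work on this event. When integrating over the matrices that enter node $l$, we impose the event only on earlier nodes.

**A law of large numbers.** Suppose each node $j<l$ carries an $n\times q$ matrix $X_j$, with $q$ fixed. Suppose these are independent of the matrices entering node $l$, and $X_j^\top X_j/n\to\Sigma_j$ in probability. Then the empirical distribution of the rows of $\sum_jw_{lj}W_{lj}X_j$ converges in probability to $\mathcal N(0,\bar\Sigma_l)$, together with its second moments.

To see this, note that for Haar weights $W_{lj}X_j$ has the conditional law of

$$G_j(G_j^\top G_j/n)^{-1/2}(X_j^\top X_j/n)^{1/2},$$

where the $G_j$ are independent standard Gaussian $n\times q$ matrices. For Gaussian weights the middle factor is absent. In particular, for independent inputs $x,x'$, the coordinates of $(u_l(x),u_l(x'))$ are asymptotically standard normal pairs with correlation $\bar c_l$.

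**Derivatives.** For a finite set $S$ and a vector-valued function $F$, let $D^SF$ be the matrix whose $i$-th row is the derivative tensor of $F_i$ of order $|S|$, with slots labelled by $S$. Let $X*Y$ denote the row-wise tensor product. Faà di Bruno's formula says that

$$D^S\sigma(v)=\sum_\pi\mathrm{diag}\big(\sigma^{(|\pi|)}(v)\big)\;\mathop{*}_{B\in\pi}D^Bv,\tag{4}$$

where $\pi$ ranges over the partitions of $S$. Since $(X*Y)(X*Y)^\top$ is the entry-wise product of $XX^\top$ and $YY^\top$, Schur's inequality gives

$$\|X*Y\|_{\rm op}\le\|X\|_{\rm op}\max_i|Y_i|.\tag{5}$$

**Hermite expansions** (see Janson, 1997). Write $[k]=\{1,\dots,k\}$. For smooth functions whose derivatives grow polynomially,

$$\langle F,G\rangle=\sum_{k\ge0}\frac1{k!}\big\langle\mathbb E_xD^{[k]}F,\ \mathbb E_xD^{[k]}G\big\rangle_F .\tag{6}$$

Let $\Pi_d$ be the orthogonal projection onto polynomials of degree at most $d$. Then $D^S\Pi_d=\Pi_{d-|S|}D^S$ and $\|F-\Pi_dF\|^2\le\mathbb E_x\|DF\|_F^2/d$. By hypercontractivity, the $L^p$ norm of a vector-valued polynomial of degree at most $d$ is at most a constant times its $L^2$ norm. The constant depends only on $p$ and $d$.

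**Flattenings.** For a tensor $T$ and a set $Z$ of its derivative slots, $\|T\|_Z$ is the operator norm of the matrix whose columns are indexed by the slots in $Z$. All other slots, including the output slot, index its rows. We say that $Z$ ***crosses*** $E$ if $Z\cap E$, $Z\setminus E$ and $E\setminus Z$ are all nonempty.

### A.2 Proof of the upper bound in Theorem 1

We first check that $h_L^K$ has depth $K$. The vectors $u_l^{-1}$ and the matrices $\Lambda_l$ do not depend on $x$. Rewrite (3) as

$$h_l^K=\eta_l^K+\Lambda_lu_l^K,\qquad\eta_l^K=\phi_{l,\bar r_l^{K-1}}(u_l^{K-1})-\Lambda_lu_l^{K-1}.$$

Solving node by node expresses $(u_1^K,\dots,u_L^K,h_L^K)$ as a linear function of $(x,\eta_1^K,\dots,\eta_L^K)$. Its operator norm is bounded in terms of the architecture alone.

The $\eta_l^0$ are constant. For $K\ge1$, each $\eta_l^K$ is a coordinate-wise function of $u_l^{K-1}$ with Lipschitz constant at most $2\,\mathrm{Lip}(\phi_l)$. Carrying $x$ along by identity units and rescaling, we get $h_L^K\in\mathcal G(K,M_0)$ with width $(L+1)n$.

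Now put $h_l^\infty=h_l$ and $r_l^\infty=1$. We claim that, in probability over both $x$ and the weights,

$$\tfrac1n(h_l^I)^\top h_l^J\to r_l^{\min(I,J)}\qquad\text{for }I,J\in\{-1,0,\dots,K,\infty\}.\tag{7}$$

This is clear at node 0. Suppose it holds before node $l$, and drop the subscript $l$. By the law of large numbers, the coordinates of $(u^I)_I$ are asymptotically distributed as $(B(\bar r^I))_I$, where $B$ is a Brownian motion with filtration $\mathcal F_t$.

The coordinates of $h^\infty$ thus correspond to $Y=\phi(B(1))$. Those of $h^{-1}$ correspond to $Y^{-1}=\mathbb E[Y\mid\mathcal F_{\bar c}]$. For $0\le I\le K$, those of $h^I$ correspond to

$$Y^I=\mathbb E[Y\mid\mathcal F_{\bar r^{I-1}}]+\mathbb E[\phi'(B(1))\mid\mathcal F_{\bar c}]\,\big(B(\bar r^I)-B(\bar r^{I-1})\big).$$

Gaussian integration by parts shows that $Y^I$ is the orthogonal projection of $Y$ onto

$$L^2(\mathcal F_{\bar r^{I-1}})\ \oplus\ L^2(\mathcal F_{\bar c})\cdot\big(B(\bar r^I)-B(\bar r^{I-1})\big).$$

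These spaces increase with $I$, so $\mathbb E[Y^IY^J]=\mathbb E[(Y^I)^2]$ for $I\le J$. The two summands of $Y^I$ have second moments $C(\bar r^{I-1})$ and $C'(\bar c)(\bar r^I-\bar r^{I-1})$. Comparing with (1) proves (7).

It follows that $|f(x)-h_L^K(x)|^2/n\to e_K$ in probability. This quantity is at most $\kappa(1+|x|^2/n)$, so its average over $x$ converges as well. ∎

### A.3 The Hermite coefficients of the random network

In this subsection each $\phi_l$ is smooth, with bounded derivatives of all positive orders.

A ***diagram*** of type $(l,S)$ is defined recursively. For $l=0$ there is one diagram if $|S|=1$, and none otherwise. It has tensor $T_\tau=I$ and weight $\omega(\tau)=1$. For $l\ge1$, a diagram $\tau$ consists of a partition $\pi$ of $S$, together with a node $j_B<l$ and a diagram $\tau_B$ of type $(j_B,B)$ for each block $B$. We set

$$T_\tau(x)=\mathrm{diag}\big(\phi_l^{(|\pi|)}(u_l)\big)\mathop{*}_{B\in\pi}\big(w_{lj_B}W_{lj_B}T_{\tau_B}(x)\big),\qquad \omega(\tau)=C_l^{(|\pi|)}(\bar c_l)\prod_{B\in\pi}w_{lj_B}^2\,\omega(\tau_B).$$

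By (4), $D^Sh_l=\sum_\tau T_\tau$. Write $\bar T_\tau=\mathbb E_xT_\tau(x)$. Each diagram has a reduced tree, whose branch points are the steps with $|\pi|\ge2$.

**Lemma 8.** *Run the branching process from node $l$, discard the particles that do not survive, and number the leaves in uniformly random order. A given diagram $\tau$ of type $(l,[k])$ results with probability $\omega(\tau)/k!$.*

*Proof.* We use induction on $l$. Let $\pi$ have $m$ blocks, of sizes $k_1,\dots,k_m$. Summing over the children that do not survive gives the factor

$$\sum_sp_{l,s}\binom sm\bar c_l^{\,s-m}=C_l^{(m)}(\bar c_l)/m!.$$

There are $m!$ ways to assign the blocks to the survivors. The child assigned to a block $B$ contributes $w_{lj_B}^2\omega(\tau_B)/|B|!$. The numbering produces the prescribed blocks with probability $\prod_ik_i!/k!$. Multiplying these factors gives the result. ∎

Next we bound flattenings. Consider a finite tree whose degree-one vertices are the slots of a tensor. Every other vertex $v$ carries a summation index $i_v\in[n]$ and a factor $d_v(i_v)$, and every edge $e$ carries a matrix $J_e$. The associated ***tree tensor*** is the sum, over the indices $i_v$, of the product of all vertex factors and matrix entries.

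**Lemma 9.** *Divide the slots of a tree tensor into a nonempty set of row slots and a nonempty set of column slots. The resulting matrix has operator norm at most $\prod_v\|d_v\|_\infty\prod_e\|J_e\|_{\rm op}$.*

*Suppose that an edge $e$ joins two vertices of degree at least three, and that both kinds of slot occur on each side of $e$. Then $\|J_e\|_{\rm op}$ may be replaced in this bound by $\max_{i,j}|(J_e)_{ij}|$.*

*Proof.* Orient a path from a column slot to a row slot. Attach the remaining slots one at a time, each by its path to the part already oriented. Direct that path away from the slot if it is a column slot, and towards it otherwise. Every internal vertex now has an incoming edge and an outgoing edge.

As a linear map from its incoming to its outgoing edges, vertex $v$ sends $e_i\otimes\dots\otimes e_i$ to $d_v(i)\,e_i\otimes\dots\otimes e_i$, and annihilates the other basis tensors. Its norm is $\|d_v\|_\infty$. A tree has no directed cycles, so the flattening is a composition of these maps and the edge matrices or their transposes, tensored with identities. This proves the first claim.

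For the second, delete $e$. In both components every internal vertex still has degree at least two, and both kinds of slot occur. Orient each component as above. Then merge the endpoints $v,v'$ of $e$ into one vertex with index $(i,j)$ and factor $d_v(i)(J_e)_{ij}d_{v'}(j)$. The result is again an oriented tree, and the same argument applies. ∎

Each $T_\tau(x)$ is a tree tensor on its reduced tree, with the output slot attached at the top. Its vertex factors are bounded, and its edges carry products of weight matrices and bounded diagonal matrices. So all its flattenings with nonempty sides have bounded operator norm, and $\|T_\tau(x)\|_F\le\kappa\sqrt n$.

An edge between two branch points carries a matrix $W_{lj}R$, where $R$ is bounded and independent of $W_{lj}$. Given $R$, each entry is sub-Gaussian with variance parameter $\kappa/n$. The largest entry therefore has $L^2$ norm at most $\kappa\sqrt{\log n/n}$.

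Let $E$ be the set of leaves below this edge. If $Z$ crosses $E$, the second part of Lemma 9 applies, because the output slot is a row slot above the edge. By convexity of the norm and Markov's inequality,

$$\|\bar T_\tau\|_Z=O_{\mathbb P}\big(\sqrt{\log n/n}\big).\tag{8}$$

**Lemma 10.** *For diagrams of the same type, $\langle\bar T_\tau,\bar T_{\tau'}\rangle_F/n\to\omega(\tau)\mathbf 1\{\tau=\tau'\}$ in probability.*

*Proof.* By boundedness, it suffices to prove this limit for $\langle T_\tau(x),T_{\tau'}(x')\rangle_F/n$ with independent $x,x'$. We use induction on $l$, the case $l=0$ being trivial. Let $\pi,\pi'$ be the two top partitions.

Suppose $\pi=\pi'$, with $m$ blocks. The inner product of the $i$-th rows is

$$\phi_l^{(m)}(u_{l,i}(x))\,\phi_l^{(m)}(u_{l,i}(x'))\prod_{B\in\pi}w_{lj_B}w_{lj_B'}\big(W_{lj_B}G_BW_{lj_B'}^\top\big)_{ii},$$

where $G_B=T_{\tau_B}(x)T_{\tau_B'}(x')^\top$. The matrix $G_B$ is bounded and independent of the weights entering node $l$.

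Each diagonal entry in the product has conditional variance $O(1/n)$. Its conditional mean is $\mathrm{tr}(G_B)/n$ if $j_B=j_B'$, and zero otherwise. All factors are bounded, so after averaging over $i$ we may replace these entries by their means. The law of large numbers and the induction hypothesis give the claimed limit.

Now suppose $\pi\ne\pi'$. After possibly exchanging the diagrams, there are blocks $B\in\pi$ and $B'\in\pi'$ such that $B\cap B'$ and $B\setminus B'$ are both nonempty. Flattened across $B'$, each row of $T_{\tau'}(x')$ has rank at most one and bounded norm. The inner product of the $i$-th rows is therefore at most $\kappa\|X_i\|_{\rm op}$ in absolute value, where

$$X_i=\sum_s(W_{lj_B})_{is}Y_s$$

and $Y_s$ is the $s$-th row of $T_{\tau_B}(x)$, flattened across $B\cap B'$.

The fourth moments of a row of $W_{lj_B}$ are given by the three pairings, each with coefficient at most $n^{-2}$. Using $|\mathrm{tr}(Y_sY_t^\top Y_sY_t^\top)|\le\|Y_sY_t^\top\|_F^2$, we get

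$$\mathbb E\,\mathrm{tr}\big[(X_iX_i^\top)^2\big]\le\frac1{n^2}\Big(\Big\|\sum_sY_sY_s^\top\Big\|_F^2+2\Big\|\sum_sY_s^\top Y_s\Big\|_F^2\Big).$$

Both sums are Gram matrices of flattenings of $T_{\tau_B}(x)$. They have bounded operator norm and trace at most $\kappa n$. The right-hand side is thus $O(1/n)$, and the limit is zero. ∎

### A.4 The Hermite coefficients of a shallow network

Fix a chain of sets

$$E_0\subsetneq E_1\subsetneq\dots\subsetneq E_K\subsetneq[k],\qquad|E_0|=1.\tag{9}$$

**A factorization norm.** Let $X$ have any number of rows, and columns indexed by $[n]^S$. For $Z\subseteq S$, let $\gamma_Z(X)$ be the infimum of $\|U\|_{\rm op}\|V\|_F$ over all factorizations

$$X_{i,(\alpha,\beta)}=\sum_tU_{i,(\alpha,t)}V_{t,\beta},\qquad\alpha\in[n]^{S\setminus Z},\quad\beta\in[n]^Z .$$

This satisfies the triangle inequality: rescale two factorizations so that $\|U\|_{\rm op}=\|V\|_F$ in each, and concatenate them along $t$. By the definition and (5),

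$$\gamma_Z(AX)\le\|A\|_{\rm op}\gamma_Z(X),\qquad\gamma_Z(X*Y)\le\gamma_Z(X)\max_i|Y_i|,\qquad\gamma_S(X)\le\|X\|_F.\tag{10}$$

If $X$ has $m$ rows, its flattening across $Z$ has nuclear norm at most $\|U\|_F\|V\|_F\le\sqrt m\,\|U\|_{\rm op}\|V\|_F$. Hence

$$|\langle X,T\rangle_F|\le\sqrt m\;\gamma_Z(X)\,\|T\|_Z.\tag{11}$$

Let $\gamma(X)$ be the infimum of $\sum_Z\gamma_Z(X_Z)$ over decompositions $X=\sum_ZX_Z$, where $Z$ ranges over the subsets of $S$ that cross one of $E_1,\dots,E_K$. The empty decomposition gives $\gamma(0)=0$. The functional $\gamma$ inherits the triangle inequality and the first two bounds in (10).

**Regularization.** Fix $g\in\mathcal G(K,M)$ and an integer $d\ge k$. A very wide network can have strongly nonlinear units of tiny amplitude, so we smooth each unit at its own scale. Define $z_0=x$ and

$$v_l=\Pi_dA_lz_{l-1},\qquad s_{l,i}^2=\mathbb E_x|\nabla v_{l,i}|^2,\qquad z_{l,i}=\tilde\sigma_{l,i}(v_{l,i}),\qquad\tilde g=A_{K+1}z_K+b,$$

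where $\tilde\sigma_{l,i}(t)=\mathbb E\,\sigma_{l,i}(t+d^{-1/2}s_{l,i}\xi)$. Units with $s_{l,i}=0$ are constant, and are omitted when we differentiate.

The function $\tilde\sigma_{l,i}$ is 1-Lipschitz and lies within $d^{-1/2}s_{l,i}$ of $\sigma_{l,i}$. Since $\Pi_d$ does not increase the mean squared gradient, $\sum_is_{l,i}^2\le M^{2l}n$. At layer $l$, the projection and the smoothing each introduce an error of at most $d^{-1/2}M^l\sqrt n$. Therefore

$$\|g-\tilde g\|\le2KM^{K+1}d^{-1/2}\sqrt n.\tag{12}$$

For the rest of this subsection, constants may depend on $K,M,k,d$ and $p$. For $1\le m\le k$ and nonempty $B\subseteq[k]$,

$$|\tilde\sigma_{l,i}^{(m)}|\le\kappa\,s_{l,i}^{1-m},\qquad\|D^Bv_{l,i}\|_{L^p}\le\kappa\,s_{l,i}.\tag{13}$$

The first bound follows by differentiating the Gaussian density. The second follows from $\mathbb E_x|D^Bv_{l,i}|^2\le d^{|B|-1}s_{l,i}^2$ and hypercontractivity. With (4), these give $\|D^Sz_l\|\le\kappa\sqrt n$ for nonempty $S\subseteq[k]$. Here and below, $\|X\|^2=\mathbb E_x\|X(x)\|_F^2$.

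Call a matrix-valued function $X(x)$, defined for every $n$ and $g$, ***thin*** if the following holds. For each $\delta>0$ there is an $R$, independent of $n$ and $g$, and a decomposition $X=X'+X''$ with

$$\|\gamma(X')\|_{L^2}\le R\sqrt n,\qquad\|X''\|\le\delta\sqrt n .$$

Thinness is preserved by finite sums, and by left multiplication by the $A_l$. We need two further closure properties.

**Lemma 11.** *Let $X$ be thin.*

*(a) If $\|X\|\le\kappa\sqrt n$, then $\Pi_qX$ is thin for each fixed $q$.*

*(b) Suppose that $\|X_i\|_{L^4}\le\kappa s_i$ and $\|Y_i\|_{L^8}\le\kappa$ for all rows $i$, where $\sum_is_i^2\le\kappa n$. Then $X*Y$ is thin.*

*Proof.* (a) Let $(\mathcal UX)(x)=\mathbb E_{x'}X(\frac12x+\frac{\sqrt3}2x')$, with $x'$ standard Gaussian. By Jensen's inequality, $\mathcal U$ preserves thinness. It multiplies the Hermite component of degree $j$ by $2^{-j}$.

By Weierstrass's theorem there is a polynomial $Q$ with $|Q(2^{-j})-\mathbf 1\{j\le q\}|\le\delta$ for all $j\ge0$. Then $Q(\mathcal U)X$ is thin and lies within $\kappa\delta\sqrt n$ of $\Pi_qX$. Since $\delta$ is arbitrary and $Q$ depends only on $q$ and $\delta$, the claim follows.

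(b) Let $Y^\rho(x)$ be $Y(x)$ with all rows longer than $\rho$ set to zero. By (10), $X*Y^\rho$ is thin for each fixed $\rho$. Moreover,

$$\|X*(Y-Y^\rho)\|^2\le\rho^{-2}\sum_i\mathbb E_x\big[|X_i|^2|Y_i|^4\big]\le\kappa\rho^{-2}n ,$$

and $\rho$ may be taken as large as we like. ∎

**Lemma 12.** *If $0\le l\le K$ and $E_l\subsetneq S\subseteq[k]$, then $D^Sz_l$ is thin. In particular, $D^{[k]}\tilde g$ is thin.*

*Proof.* For $l=0$ we have $|S|\ge2$, so $D^Sx=0$. For $l\ge1$, expand $D^Sz_l$ by (4), and consider the term belonging to a partition $\pi$.

*Case 1: one block $B$ contains $E_l$.* Then $B\supsetneq E_{l-1}$. By induction and Lemma 11(a),

$$X=D^Bv_l=\Pi_{d-|B|}A_lD^Bz_{l-1}$$

is thin. Write the term as $X*Y$. In $Y_i$ the powers of $s_{l,i}$ from (13) cancel, so Lemma 11(b) applies.

*Case 2: $E_l$ meets at least two blocks.* Choose a block containing an element of $S\setminus E_l$. If it meets $E_l$, call it $Z$. Otherwise let $Z$ be its union with one block that meets $E_l$. Either way $Z$ crosses $E_l$, and is a union of $m\in\{1,2\}$ blocks. Put

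$$X_i=s_{l,i}^{1-m}\bigotimes_{B\in\pi,\ B\subseteq Z}D^Bv_{l,i}.$$

By (13), $\|X_i\|_{L^4}\le\kappa s_{l,i}$. The slot set of $X$ is exactly $Z$, so $\gamma(X)\le\|X\|_F$ by (10). Thus $X$ is thin. The term again has the form $X*Y$ with $\|Y_i\|_{L^8}\le\kappa$, and Lemma 11(b) applies. ∎

### A.5 Proof of the lower bound in Theorem 1

Suppose first that the $\phi_l$ are smooth as in A.3, and fix $k_0$. Let $P$ be the polynomial with

$$\mathbb E_xD^{[k]}P=\sum_{\tau\text{ of type }(L,[k]),\ H(\tau)>K}\bar T_\tau\qquad(2\le k\le k_0),$$

and with all other Hermite coefficients zero. These sums are symmetric tensors, since relabelling leaves preserves height. By (6) and Lemmas 8 and 10,

$$\frac{\|P\|^2}n\to p,\qquad\frac{\langle f,P\rangle}n\to p,\qquad\text{where }p=\mathbb P(H>K,\ N\le k_0).\tag{14}$$

Each diagram in the sum has a descending path through $K+1$ branch points. The sets of leaves below its $K$ edges, preceded by a singleton from the smallest set, form a chain (9). For $K=0$ any singleton will do.

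Take $d\ge k_0$ and $\delta>0$. Lemma 12, Jensen's inequality and (11) give

$$\big|\langle\mathbb E_xD^{[k]}\tilde g,\bar T_\tau\rangle_F\big|\le Rn\max_Z\|\bar T_\tau\|_Z+\delta\sqrt n\,\|\bar T_\tau\|_F,$$

where $Z$ ranges over the sets crossing a member of the chain. This holds simultaneously for all $g\in\mathcal G(K,M)$. By (8), the first term is $o_{\mathbb P}(n)$.

There are finitely many diagrams. Using (12), and then letting $\delta\to0$ and $d\to\infty$, we obtain

$$\sup_{g\in\mathcal G(K,M)}|\langle g,P\rangle|/n\to0\quad\text{in probability}.$$

Since $\|f-g\|^2\ge2\langle f-g,P\rangle-\|P\|^2$, equation (14) shows that the infimum in Theorem 1 is at least $p-o_{\mathbb P}(1)$. By (2), $p\to e_K$ as $k_0\to\infty$.

For general Lipschitz $\phi_l$, convolve with a Gaussian of variance $\epsilon^2$ and renormalize the second moment. The resulting network $f^\epsilon$ satisfies $\|f-f^\epsilon\|\le\kappa\epsilon\sqrt n$. As $\epsilon\to0$, the coefficients $(p_{l,k})_k$ converge in $\ell^1$. So the C maps converge uniformly on $[0,1]$, and their derivatives converge locally uniformly on $[0,1)$. Since $\bar c_l<1$, equation (1) gives $e_K^\epsilon\to e_K$. The lower bound for $f$ follows. ∎

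### A.6 Proof of Theorem 4

As in A.5, we may assume that the target's activation functions are smooth. For part (ii), note that $f-f^\epsilon$ has bounded covariance by the Poincaré inequality. The variance of $a^\top(f-f^\epsilon)$ is therefore at most $\kappa\epsilon^2+o_{\mathbb P}(1)$, and its mean can be absorbed into the bias of $g$.

Let $g\in\mathcal S(K,M)$ with $M\ge1$. No regularization is needed, so let $v_l$ and $z_l$ be its actual pre-activations and activations. We use (4), (5) and the inequality $\|X*Y\|_F\le\|X\|_F\|Y\|_{\rm op}$. By induction on $l$, at every $x$ and for nonempty $S\subseteq[k]$,

$$\|D^Sv_l\|_{\rm op}\le\kappa M^\kappa,\qquad\|D^Sv_l\|_F\le\kappa M^\kappa\sqrt n .$$

Repeat the proof of Lemma 12 with all $s_{l,i}=1$. The rows of each factor $Y$ are now bounded by $\kappa M^\kappa$, so (10) replaces Lemma 11. At every $x$ this gives

$$\gamma(D^Sz_l)\le\kappa M^\kappa\sqrt n\qquad\text{for }S\supsetneq E_l.\tag{15}$$

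**Part (i).** By (8), (11) and (15), $|\langle g,P\rangle|/n\le M^\kappa\,O_{\mathbb P}(\sqrt{\log n/n})$, uniformly in $g$. Choose $k_0$ so that $p$ is sufficiently close to $e_K$, and then choose $c<1/(2\kappa)$.

**Part (ii).** Build a scalar polynomial $P$ from the tensors $a^\top\bar T_\tau$ with $\Delta(\tau)\ge2K-1$ and $k\le k_0$. The matrices $\bar T_\tau\bar T_{\tau'}^\top$ are bounded, so their quadratic forms in $a$ concentrate at their normalized traces. By Lemmas 8 and 10, both $\|P\|^2$ and $\langle a^\top f,P\rangle$ converge to $\mathbb P(\Delta\ge2K-1,\ N\le k_0)$. It remains to show that $\langle g,P\rangle\to0$ uniformly in $g$.

Fix one such diagram, and a path of $2K-1$ edges whose vertices have degree at least three. The leaves on the initial side of each edge form sets $E_1\subsetneq\dots\subsetneq E_{2K-1}$. Both $E_1$ and the complement of $E_{2K-1}$ have at least two elements.

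Say that $Z$ ***splits*** $E$ if it crosses $E$ and $Z\cup E\ne[k]$. This property is unchanged when $E$ is replaced by its complement.

Contracting the output slot with $a$ multiplies the top vertex factor by a vector whose largest entry has $L^2$ norm at most $\kappa\sqrt{\log n/n}$. If $Z$ splits some $E_j$, the second part of Lemma 9 supplies another factor of this size. By Cauchy–Schwarz,

$$\|a^\top\bar T_\tau\|_Z=O_{\mathbb P}(\log n/n).\tag{16}$$

Expand $D^{[k]}g$ by (4), continuing to expand the one-block term at each layer. The term that reaches the input vanishes. Every other term contains a first nontrivial partition $\pi$ of $[k]$, at some layer $l\le K$. There are three cases.

1. *Both $E_K$ and its complement meet at least two blocks.* Choose two blocks meeting each. A graph with two edges can be 2-colored, so some union $Z$ of blocks contains exactly one member of each pair. This $Z$ splits $E_K$, and (10) bounds $\gamma_Z$ of the term by $\kappa M^\kappa\sqrt n$.

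2. *A block $B$ contains $E_K$.* Apply (15) to $D^Bz_{l-1}$, using the chain $E_1,\dots,E_K$ preceded by a singleton. Every set $Z$ that occurs lies in $B$ and crosses some $E_j\subseteq B$. Since $B\ne[k]$, it splits $E_j$. By (10), the bound passes to the whole term.

3. *A block contains the complement of $E_K$.* Argue as in case 2, using the complements of $E_{2K-1},\dots,E_K$.

Thus $D^{[k]}g(x)=\sum_ZX_Z$, where each $Z$ splits some $E_j$ and $\sum_Z\gamma_Z(X_Z)\le\kappa M^\kappa\sqrt n$. Applying (11) with $m=1$, and then (16), gives

$$|\langle g,P\rangle|\le M^\kappa\,O_{\mathbb P}(\log n/\sqrt n).$$

This tends to zero when $M\le n^c$ and $c<1/(2\kappa)$. We conclude as in A.5. ∎

## B Mathematical details for Section 6

### B.1 Proof of Theorem 5

We have $\zeta_f=\mathbb E[N\mid N\ge1]$ and $\hat e_K=\mathbb P(H>K\mid N\ge1)$. If $H>K$ then $N-1\ge K+1$, so Markov's inequality gives the first bound.

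Now suppose the architecture is plain. For $s\ge1$, let $m_l$ be the expected sum, over the leaves descended from a particle at node $l$, of $s$ raised to the number of branch points above the leaf. Given a surviving child, its parent is a branch point exactly when some sibling survives. Hence $m_0=1$ and

$$m_l=m_{l-1}\Big[C_l'(c_{l-1})+s\big(C_l'(1)-C_l'(c_{l-1})\big)\Big].$$

Put

$$\psi_l=C_l'(1)\frac{1-c_{l-1}}{1-c_l},\qquad q_l=C_l'(c_{l-1})\frac{1-c_{l-1}}{1-c_l}.$$

Given that a particle survives, $\psi_l$ is the mean number of its surviving children, and $q_l$ is the probability that this number is one. So $\psi_l\ge2-q_l$, and by Bernoulli's inequality

$$q_l+s(\psi_l-q_l)\le1+(2s-1)(\psi_l-1)\le\psi_l^{2s-1}.$$

The product of the $\psi_l$ telescopes to $\zeta_f$. Therefore

$$\mathbb P(H\ge K\mid N\ge1)\le\frac{s^{-K}m_L}{1-c_L}\le s^{-K}\zeta_f^{2s-1}.$$

Take $s=K/(2\log\zeta_f)$, or let $s\to\infty$ if $\zeta_f=1$. ∎

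### B.2 Proof of Theorem 6

Write $\mathcal C(c)=\sum_{k\ge1}p_kc^k$. We have $\sum_{k\ge3}kp_k\le\mathcal C'''(1)=o(1/L)$ and $\sum_k(k-1)p_k=\zeta^{1/L}-1$. Thus $p_2=(\log\zeta)/L+o(1/L)$ and $p_1=1-p_2+o(1/L)$. Uniformly in $l$, equation (1) becomes

$$r_l^K=r_{l-1}^K+\frac{\log\zeta}L\Big((r_{l-1}^{K-1})^2-r_{l-1}^K\Big)+o(1/L).$$

This is an Euler scheme on $[0,\log\zeta]$ for the system

$$\dot r^K=(r^{K-1})^2-r^K,\qquad r^K(0)=1,\qquad r^{-1}=0 .$$

The right-hand side is Lipschitz on the unit cube, so the scheme converges. Substitution shows that the solution is $r^K(s)=e^{-s}y_K(1-e^{-s})$, which proves the formula.

For the threshold, consider a Yule process, in which each particle splits into two at rate 1. Conditioning on the first split shows that the probability of height at most $K$ at time $s$ solves the same system.

At time $\log\zeta$, the number $N$ of leaves is geometric with mean $\zeta$. Hence $\log N/\log\zeta\to1$ in probability as $\zeta\to\infty$. Given $N$, the tree is obtained by repeatedly splitting a uniformly chosen leaf, so it is a random binary search tree with $N-1$ keys. Devroye (1986) proved that the height of such a tree, divided by $\log N$, converges in probability to $t_*$. Thus $H/\log\zeta\to t_*$ in probability, which is the claim. ∎
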